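# The price of strong convergence for viscosity and other black-box methods in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity approximation makes the proximal gradient algorithm converge strongly, but in general to a different solution. We prove that, in a separable infinite-dimensional Hilbert space, no black-box method avoids this change. Such a method may be adaptive and randomized, and may use finitely many exact function values, gradients and proximal points per step. Consider convex functions with a 1-Lipschitz gradient and a minimizer within distance 1 of the starting point. Suppose that a method is asymptotically within distance $\beta\le1$ of the proximal gradient limit whenever the function depends on finitely many variables. Then the worst-case asymptotic radius of its iterates is at least $1-\beta$. Convex combinations of proximal gradient and viscosity iterates attain this bound for every $\beta$. The same construction shows that no black-box method which is Fejér monotone, or which takes gradient steps with nonnegative step sizes and momentum, converges strongly to a minimizer on all these problems. Finally, we give one computable smooth convex function for which the weak limit of gradient descent is not the norm limit of any computable sequence.

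**MSC:** 47H09; 47J25; 65K05; 90C25; 03D78

**Keywords:** viscosity approximation; proximal operator; strong convergence; Fejér monotonicity; black-box method

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper lower semicontinuous convex functions on $H$. Many models in signal and image recovery take the form

$$\min_{x\in H} f(x)+g(x), \tag{1.1}$$

where $f,g\in\Gamma_0(H)$ and $f$ has an $L$-Lipschitz gradient. We assume throughout that the solution set $S$ is nonempty.

**Definition 1.1** For $\varphi\in\Gamma_0(H)$ and $\lambda>0$, put

$$\operatorname{prox}_{\lambda\varphi}(x)=\arg\min_{v\in H}\Big\{\lambda\varphi(v)+\frac12\|v-x\|^2\Big\}.$$

For $\lambda=0$, this operator is the identity. We write $V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f)$.

The proximal gradient algorithm starts from $x_0\in H$ and iterates

$$x_{n+1}=V_{\lambda_n}x_n,\qquad 0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac2L. \tag{1.2}$$

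It converges weakly to a point of $S$ [2], which we denote by $W$.

Strong convergence can fail. Counterexamples were found by Genel and Lindenstrauss [3] for averaged iterations, by Baillon [4] for the steepest descent flow, by Güler [5] for the proximal point algorithm and by Hundal [6] for alternating projections. Recently, Bauschke and Tung [7, 8] showed that passing to Cesàro means does not help, even for gradient descent. A counterexample for FISTA and Nesterov's method was given in [9]. These examples concern specific iterations.

The usual remedies are anchoring [10], viscosity [11] and additional projections [12]. Duan and Song [1] studied the general viscosity scheme

$$z_{n+1}=\alpha_nh_n(z_n)+(1-\alpha_n)V_{\lambda_n}z_n, \tag{1.3}$$

in which the contractions $h_n$ vary with $n$ and converge to a contraction $h$. Their aim was to turn the weak convergence of (1.2) into strong convergence. However, (1.3) converges to the fixed point of $P_Sh$, which need not be $W$. The remedy can therefore change the answer even on problems where (1.2) already converged strongly.

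The freedom to vary $h_n$ suggests learning these mappings during the run, so that the limit becomes $W$. Since constant mappings $h_n\equiv y_n$ are allowed, this amounts to asking whether *any* method can produce points $y_n$ that converge strongly to $W$. By Mazur's lemma, suitable convex combinations of the $x_n$ always do so. The question is whether a method can find them.

In this paper, we show that it cannot, and we determine exactly how close it can come. Let $H$ be separable and infinite-dimensional. Consider convex functions with a 1-Lipschitz gradient and $d(x_0,S)\le1$. Methods may use finitely many exact values, gradients and proximal points per step. The *bias* of a method is its worst asymptotic distance from $W$ on finite-dimensional problems. Its *defect* is the worst asymptotic radius of its iterates on all problems, so defect zero means strong convergence. Our results are as follows.

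1. Every method satisfies $\text{bias}+\text{defect}\ge1$, and all cases of equality occur (Theorem 3.2). In particular, no strongly convergent method stays closer to $W$, in the worst case, than (1.3) with $h_n\equiv x_0$. If convergence is not required, the optimal worst-case asymptotic distance from $W$ is exactly $1/2$.
2. Strong convergence fails for every regular averaging rule applied to (1.2). It also fails for every minimizing method that is Fejér monotone or takes gradient steps with nonnegative step sizes and momentum (Corollaries 3.3 and 3.4). All parameters may be adaptive and random.
3. Moving anchors in (1.3) do achieve two things for every problem (1.1). A sufficiently slow, problem-dependent schedule recovers $W$ in norm (Theorem 3.6). An explicit restart rule gives strong convergence together with Fejér monotonicity up to any prescribed additive tolerance (Theorem 3.7).
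4. An obstruction remains without the black-box restriction. For one computable problem, no computable sequence converges strongly to $W$ (Theorem 4.2).

For gradient and proximal steps, the second result extends the failure of strong convergence in [5, 7–9] from particular iterations to whole classes of methods. It does not reproduce the additional structure of those examples.

Our construction uses a path of quarter circles through an orthonormal sequence, as in Hundal [6], and a resisting oracle in the sense of Nemirovsky and Yudin [13]. Waiting until a method has committed itself and then changing the problem is the idea behind Steinhaus's theorem on summability [14]. Closest to the fourth result is the work of Neumann [15]. He showed that a computable nonexpansive mapping may have no computable fixed point, and that finding some fixed point is equivalent to taking one limit. The particular solution $W$ turns out to need two nested limits.

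## 2 Preliminaries

We use the following notation.

(1) The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

(2) For a nonempty closed convex set $C$, the metric projection is $P_C$ and the distance function is $d(\cdot,C)$. A *recession direction* of $C$ is a unit vector $c$ with $C+sc\subset C$ for all $s\ge0$.

(3) A sequence $\{x_n\}$ is *Fejér monotone* if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $n$ and all $p\in S$.

(4) The *asymptotic radius* of $\{y_n\}$ is $\inf_{z\in H}\limsup_n\|y_n-z\|$. It vanishes if and only if $\{y_n\}$ converges strongly.

**Lemma 2.1** (see [2]) *For $0<\lambda<2/L$, the mapping $V_\lambda$ is nonexpansive and its fixed point set is $S$. The sequence (1.2) is Fejér monotone and converges weakly to a point $W\in S$.*

**Lemma 2.2** (see [1, Theorem 3.1]) *Let $\{\lambda_n\}$ be as in (1.2), and let*

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{2.1}$$

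*If $h_n\equiv a$ for all $n$, then (1.3) converges strongly to $P_Sa$ from every starting point.*

The additional upper bound on $\alpha_n$ in [1] holds for all large $n$, so it can be omitted. The next fact is standard for Fejér monotone sequences (compare [16, Chapter 5]).

**Lemma 2.3** *Let $\{x_n\}$ be given by (1.2), and put $r=\lim_n\|x_n-W\|$. Then*

$$r^2+\|W-P_Sx_m\|^2\le d(x_m,S)^2\quad\text{for all } m, \tag{2.2}$$

*and $P_Sx_m\to W$.*

*Proof* Since $x_n\rightharpoonup W$, we have $\|x_n-p\|^2\to r^2+\|W-p\|^2$ for each $p$. Taking $p=P_Sx_m$ and using Fejér monotonicity gives (2.2). Its right-hand side is at most $\|x_m-W\|^2$, which tends to $r^2$. $\square$

**Lemma 2.4** *Let $G:H\to[0,\infty)$ be convex and continuous, and let*

$$F(x)=\min_{v\in H}\Big\{G(v)+\frac12\|v-x\|^2\Big\}$$

*be its Moreau envelope.*

(i) *$F$ is convex and nonnegative, it has the same zeros as $G$, and $\nabla F=I-\operatorname{prox}_G$ is 1-Lipschitz.*

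(ii) *Let $q\in H$, $\tau\ge0$, $v=\operatorname{prox}_{(1+\tau)G}q$ and $p=\operatorname{prox}_{\tau F}q$. Let $\tilde G$ be another such function, with envelope $\tilde F$, and suppose that $\tilde G=G$ near $v$. Then $v=\operatorname{prox}_{(1+\tau)\tilde G}q$, $p=\operatorname{prox}_{\tau\tilde F}q$ and $\tilde F=F$ near $p$.*

*Proof* Part (i) is classical [16, Chapter 12]. For (ii), put $p'=(q+\tau v)/(1+\tau)$. Then $p'-v=(q-v)/(1+\tau)\in\partial G(v)$, so $v=\operatorname{prox}_Gp'$. Hence $p'+\tau\nabla F(p')=q$, that is, $p'=p$.

Local minimizers of convex functions are global. Therefore $v=\operatorname{prox}_{(1+\tau)\tilde G}q$, and the formula just proved gives $p=\operatorname{prox}_{\tau\tilde F}q$. For $x$ near $p$, the point $\operatorname{prox}_Gx$ lies in an open set on which $\tilde G=G$. It thus equals $\operatorname{prox}_{\tilde G}x$, and $\tilde F(x)=F(x)$. $\square$

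From now on, $H$ is separable and infinite-dimensional, and $x_0$ is fixed. Let $\mathcal F$ be the class of convex functions $F:H\to\mathbb R$ such that

$$\nabla F\text{ is 1-Lipschitz},\qquad \min F=0,\qquad d(x_0,S)\le1,$$

where $S=\arg\min F$. Let $\mathcal F_0$ consist of the *finite-dimensional* $F\in\mathcal F$. These are the functions for which there is a finite-dimensional subspace $E$ with $F(x+w)=F(x)$ for all $x\in H$ and $w\perp E$.

**Definition 2.5** A *query* is a pair $(q,\tau)\in H\times[0,\infty)$. Its *answer* consists of the point $p=\operatorname{prox}_{\tau F}q$ and the germ of $F$ at $p$. In particular, the answer reveals $F(p)$, $\nabla F(p)$ and all higher derivatives that exist at $p$.

A *black-box method*, or simply a *method*, makes a sequence of queries. Each query is an arbitrary function of the preceding answers, and the output with index $n$ is an arbitrary function of the first $n$ answers. These functions may also depend on a random seed. In that case we only require that, for each fixed $F$, the queries and outputs be measurable functions of the seed.

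Since outputs may be repeated, this definition covers any finite number of queries per iteration. Two methods can be run together by interleaving their queries. Algorithms (1.2) and (1.3), with $h_n\equiv x_0$, are methods for each of the splittings $(f,g)=(F,0)$ and $(f,g)=(0,F)$.

**Lemma 2.6** *Let $F\in\mathcal F$, and let $c$ be a recession direction of $S$.*

(i) *If $\|x'-p\|\le\|x-p\|+\sigma$ for all $p\in S$, then $\langle x'-x,c\rangle\ge-\sigma$.*

(ii) *$\langle\nabla F(w),c\rangle\le0$ for every $w\in H$.*

*Proof* Fix $p\in S$. For (i), apply the hypothesis to $p+sc$, and use $\|x-p-sc\|-s\to-\langle x-p,c\rangle$ as $s\to\infty$. For (ii), convexity gives $\langle\nabla F(w),p+sc-w\rangle\le0$. Divide by $s$ and let $s\to\infty$. $\square$

We now describe the geometry of the construction. Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and let $\gamma\in(0,1)$. Choose integers $m_j\ge2$ with $\sum_{j\ge1}\pi^2/(8m_j)\le\gamma$. Number the pairs $(j,l)$ with $j\ge1$ and $0\le l<m_j$ lexicographically by $k=0,1,\dots$. For the $k$th pair, put $\theta_k=\pi/(2m_j)$ and

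$$u_k=\cos(l\theta_k)e_j+\sin(l\theta_k)e_{j+1},\qquad t_k=-\sin(l\theta_k)e_j+\cos(l\theta_k)e_{j+1}.$$

Thus $u_k$ moves along quarter circles from $e_1$ to $e_2$, then to $e_3$, and so on, and $t_k$ is its unit tangent. Put $t_{-1}=e_1$, and define the decreasing closed convex cones

$$C_k=\{x\in H:\langle x,t_i\rangle\ge0\text{ for }-1\le i\le k\}.$$

**Lemma 2.7** *The following statements hold.*

(i) *$u_0=e_1$, $u_k\rightharpoonup0$, $u_{k+1}=\cos\theta_k\,u_k+\sin\theta_k\,t_k$ and $\prod_k\cos\theta_k\ge1-\gamma$.*

(ii) *$u_k\in C_k$ for every $k$.*

(iii) *$\bigcap_kC_k=\mathbb Re_0$.*

*Proof* (i) The product is at least $1-\sum_k\theta_k^2/2\ge1-\gamma$. The other claims follow from the definitions.

(ii) The coordinates of $u_k$ are nonnegative, so $\langle u_k,t_{-1}\rangle\ge0$. Let $0\le i\le k$. If $i$ and $k$ belong to the same quarter circle, then $\langle u_k,t_i\rangle=\sin((k-i)\theta_k)\ge0$. Otherwise, $u_k$ vanishes in the only coordinate in which $t_i$ can be negative.

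(iii) Clearly $\mathbb Re_0\subset C_k$. Let $x\in\bigcap_kC_k$. By (i), $\langle x,u_{k+1}\rangle\ge\cos\theta_k\langle x,u_k\rangle$ for all $k$. If some $\langle x,u_k\rangle$ were positive, all later terms would be at least $(1-\gamma)\langle x,u_k\rangle$, contrary to $u_k\rightharpoonup0$. Hence $\langle x,u_k\rangle\le0$ for all $k$. Every $e_j$ with $j\ge1$ occurs both among the $u_k$ and among the $t_i$, so $\langle x,e_j\rangle=0$. $\square$

## 3 Main results

The first theorem concerns a minimizing sequence $\{x_n\}$ that does not move against recession directions of $S$, apart from prescribed summable errors. It shows that any sequence which follows $\{x_n\}$ closely enough on finite-dimensional problems fails to converge strongly on some other problem.

**Theorem 3.1** *Let $\beta\ge0$, and let $\sigma_n\ge0$ be fixed numbers with $\sigma=\sum_n\sigma_n<\infty$. Let a method output two sequences $\{x_n\}$ and $\{y_n\}$, the first of which starts at $x_0$. Suppose that, for every $F\in\mathcal F_0$, almost surely:*

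(i) *$\langle x_{n+1}-x_n,c\rangle\ge-\sigma_n$ for all $n$ and all recession directions $c$ of $S$;*

(ii) *$F(x_n)\to0$;*

(iii) *$\limsup_n\|y_n-x_n\|\le\beta$.*

*Then, for every $\varepsilon\in(0,1)$, there are a function $F\in\mathcal F$ with a unique minimizer and integers $n_0<n_1<\cdots$ such that, with probability at least $1-\varepsilon$,*

$$\liminf_{k\to\infty}\|y_{n_k}-z\|\ge1-\beta-\sigma-\varepsilon\quad\text{for every }z\in H. \tag{3.1}$$

*Proof* Apply Lemma 2.7 with $\gamma=\varepsilon/3$. After a translation, we may assume that $x_0=(1-\gamma)e_1$.

**Step 1.** Construct a family of test functions.

A *chain* $\Gamma$ is a finite or infinite sequence of triples $(I_i,k_i,\eta_i)$, $i=0,1,\dots$. Here $I_i\subset[0,\gamma]$ is a compact interval of positive length, the *level* $k_i$ is a nonnegative integer, and $\eta_i\in(0,1]$. We require

$$I_{i+1}\subset I_i,\qquad |I_{i+1}|\le\tfrac12|I_i|,\qquad k_{i+1}\ge k_i,\qquad \eta_{i+1}\le\eta_i.$$

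An *extension* of a finite chain $\Gamma$ is any chain that begins with $\Gamma$, including $\Gamma$ itself. Set

$$S_i=\{x\in C_{k_i}:\langle x,e_0\rangle\in I_i\},\qquad G_\Gamma(x)=\sup_i\eta_i\,d(x,S_i).$$

The function $G_\Gamma$ is convex, nonnegative and 1-Lipschitz. Let $F_\Gamma$ be its Moreau envelope.

The zero set of $F_\Gamma$ is $\bigcap_iS_i$. It contains $se_0$ for every $s\in\bigcap_iI_i$, and $\|x_0-se_0\|\le1$. Hence $F_\Gamma\in\mathcal F$ and

$$d(x,S_i)\le1+\|x\|. \tag{3.2}$$

Suppose that all levels are at most $k$. Then every $S_i$, and hence $F_\Gamma$, is invariant under translations orthogonal to $e_0,t_{-1},\dots,t_k$. So $F_\Gamma\in\mathcal F_0$. Moreover, $u_k$ is a recession direction of $\arg\min F_\Gamma$, because $u_k\in C_k$ and $u_k\perp e_0$.

If instead the levels are unbounded, Lemma 2.7(iii) and $|I_i|\to0$ show that $F_\Gamma$ has a unique minimizer.

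**Step 2.** Show that the answer to one query can be made permanent.

Let $\Gamma$ be finite, with last triple $(I_N,k_N,\eta_N)$. We say that $\Gamma$ *decides* the query $(q,\tau)$ if

$$G_\Gamma(v)>\eta_N(1+\|v\|),\qquad\text{where }v=\operatorname{prox}_{(1+\tau)G_\Gamma}q.$$

By (3.2), every extension $\Gamma'$ satisfies

$$G_\Gamma\le G_{\Gamma'}\le\max\{G_\Gamma,\eta_N(1+\|\cdot\|)\}.$$

Thus, if $\Gamma$ decides the query, then $G_{\Gamma'}=G_\Gamma$ near $v$. By Lemma 2.4, all extensions give the same answer, and all finite extensions decide the query as well.

We claim that, for every random query $(q,\tau)$ and every $\delta>0$, we can append two triples of level $k_N$ so that the new chain decides the query with probability greater than $1-\delta$.

The point $v$ depends continuously on $(q,\tau)$, so it is a random variable. Among sufficiently many disjoint subintervals of $I_N$, there is an admissible $I_{N+1}$ with

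$$\mathbb P(\langle v,e_0\rangle\in I_{N+1})<\delta.$$

This determines $S_{N+1}$. For $0<\eta\le\eta_N$, put

$$G_\eta=\max\{G_\Gamma,\eta\,d(\cdot,S_{N+1})\},\qquad v_\eta=\operatorname{prox}_{(1+\tau)G_\eta}q.$$

Let $\Phi=(1+\tau)G_\Gamma+\frac12\|\cdot-q\|^2$, and define $\Phi_\eta$ in the same way from $G_\eta$. Strong convexity and (3.2) give

$$\Phi(v)+\tfrac12\|v_\eta-v\|^2\le\Phi(v_\eta)\le\Phi_\eta(v_\eta)\le\Phi_\eta(v)\le\Phi(v)+(1+\tau)\eta(1+\|v\|).$$

Hence $v_\eta\to v$ for every seed as $\eta\to0$. Since $I_{N+1}$ is closed, Fatou's lemma lets us fix $\eta=\eta_{N+1}$ with $\mathbb P(\langle v_\eta,e_0\rangle\in I_{N+1})<\delta$. In particular, $\mathbb P(G_\eta(v_\eta)>0)>1-\delta$.

Now choose $\eta_{N+2}\in(0,\eta]$ so small that

$$\mathbb P\big(G_\eta(v_\eta)>\eta_{N+2}(1+\|v_\eta\|)\big)>1-\delta,$$

and take any admissible $I_{N+2}$. On this event, the last triple does not change $G_\eta$ near $v_\eta$. So $v_\eta$ is also the proximal point for the new chain, and that chain decides the query. This proves the claim.

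**Step 3.** Show that any finite part of the run can be made permanent.

For a given seed, we say that a finite chain $\Gamma$ *fixes $n$ queries* if it decides each of the first $n$ queries made on $F_\Gamma$. In that case, induction shows that the first $n$ queries and answers are the same for all extensions of $\Gamma$. So are the outputs up to index $n$ and the next query. Moreover, every finite extension fixes $n$ queries.

Given $n$ and $\delta>0$, every finite chain has a finite extension, with no new level, that fixes $n$ queries with probability at least $1-\delta$. Indeed, suppose that $\Gamma$ fixes $m<n$ queries with probability at least $1-m\delta/n$. Apply Step 2, with tolerance $\delta/n$, to query number $m+1$ of the run on $F_\Gamma$. The resulting chain fixes $m+1$ queries with probability at least $1-(m+1)\delta/n$.

**Step 4.** Construct $F$ and the integers $n_k$.

Put $\delta_k=2^{-k-1}\gamma$ and $n_{-1}=0$. We define finite chains $\Gamma_0,\Gamma_1,\dots$, each extending its predecessor, such that the last level of $\Gamma_k$ is $k$.

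At stage $k$, append one triple of level $k$ to $\Gamma_{k-1}$. For $k=0$, begin with the triple $([0,\gamma],0,1)$. By Step 3, this chain has successive finite extensions $\Gamma^{(1)},\Gamma^{(2)},\dots$, with no new level, such that $\Gamma^{(n)}$ fixes $n$ queries with probability at least $1-1/n$. Their union is a chain with levels at most $k$. Denote its functions by $\tilde G$ and $\tilde F$. Then $\tilde F\in\mathcal F_0$.

Run the method on $\tilde F$, and put $v_n=\operatorname{prox}_{\tilde G}x_n$. By (ii), almost surely,

$$\tilde G(v_n)+\tfrac12\|v_n-x_n\|^2\to0.$$

Since $\tilde G$ dominates a positive multiple of $d(\cdot,C_k)$, it follows that $d(x_n,C_k)\to0$ almost surely. Using (iii) as well, we can choose $n_k>n_{k-1}$ and an event $\Omega_k$ of probability at least $1-\delta_k$ on which $\Gamma^{(n_k)}$ fixes $n_k$ queries and

$$d(x_{n_k},C_k)\le\delta_k,\qquad \|y_{n_k}-x_{n_k}\|\le\beta+\delta_k. \tag{3.3}$$

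Set $\Gamma_k=\Gamma^{(n_k)}$. On $\Omega_k$, all extensions of $\Gamma_k$ give the same outputs up to index $n_k$. Hence (3.3) holds for all of them.

Let $F$ be the function of the union of the chains $\Gamma_k$. It does not depend on the seed. By Step 1, it belongs to $\mathcal F$ and has a unique minimizer. The event $\Omega=\bigcap_k\Omega_k$ has probability at least $1-\gamma$.

**Step 5.** Show that (3.1) holds almost surely on $\Omega$.

Consider the run on $F$, and put

$$b_k=\langle x_{n_k},u_k\rangle,\qquad \Sigma_k=\sum_{n_{k-1}\le n<n_k}\sigma_n.$$

On $\Omega$, this run agrees up to index $n_k$ with the run on $F_{\Gamma_k}\in\mathcal F_0$. For the latter problem, $u_k$ is a recession direction of the solution set. After discarding countably many null sets, we therefore obtain from (i) that

$$b_k\ge\langle x_{n_{k-1}},u_k\rangle-\Sigma_k\quad\text{for all }k\ge0.$$

In particular, $b_0\ge1-\gamma-\Sigma_0$. By (3.3), $\langle x_{n_k},t_k\rangle\ge-\delta_k$. Lemma 2.7(i) now gives

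$$b_{k+1}\ge b_k\cos\theta_k+\langle x_{n_k},t_k\rangle\sin\theta_k-\Sigma_{k+1}\ge b_k\cos\theta_k-\delta_k-\Sigma_{k+1}.$$

By induction,

$$b_k\ge(1-\gamma)^2-\gamma-\sigma\ge1-\varepsilon-\sigma.$$

Consequently, for every $z\in H$,

$$\|y_{n_k}-z\|\ge\langle y_{n_k}-z,u_k\rangle\ge1-\varepsilon-\sigma-\beta-\delta_k-\langle z,u_k\rangle.$$

Since $\delta_k\to0$ and $u_k\rightharpoonup0$, this proves (3.1). $\square$

We now return to the limit of (1.2). Fix step sizes as in (1.2) with $L=1$, and fix one of the splittings $(F,0)$ and $(0,F)$. Write $W(F)$ for the weak limit. For a method $Y$ with outputs $y_n$, define

$$\operatorname{bias}(Y)=\sup_{F\in\mathcal F_0}\ \limsup_n\|y_n-W(F)\|,$$

$$\operatorname{def}(Y)=\sup_{F\in\mathcal F}\ \inf_{z\in H}\ \limsup_n\|y_n-z\|,$$

$$\operatorname{err}(Y)=\sup_{F\in\mathcal F}\ \limsup_n\|y_n-W(F)\|.$$

For a randomized method, take the essential supremum over the seed before the supremum over $F$.

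**Theorem 3.2** *Every method $Y$ satisfies*

$$\operatorname{bias}(Y)+\operatorname{def}(Y)\ge1\qquad\text{and}\qquad \operatorname{err}(Y)\ge\tfrac12. \tag{3.4}$$

*Both bounds are sharp. Let $\{x_n\}$ be given by (1.2), and let $\{z_n\}$ be given by (1.3) and (2.1) with $z_0=x_0$ and $h_n\equiv x_0$. For $\beta\in[0,1]$, let $Y^\beta$ output*

$$y_n^\beta=(1-\beta)x_n+\beta z_n.$$

*Then $\operatorname{bias}(Y^\beta)=\beta$, $\operatorname{def}(Y^\beta)=1-\beta$ and $\operatorname{err}(Y^{1/2})=1/2$.*

*Proof* **Step 1.** Prove (3.4).

We may assume that $\beta=\operatorname{bias}(Y)$ is finite. Run $Y$ together with (1.2). For $F\in\mathcal F_0$, the iterates of (1.2) stay in the finite-dimensional set $x_0+E$, so $x_n\to W(F)$. Hence conditions (ii) and (iii) of Theorem 3.1 hold. Condition (i) holds with $\sigma_n=0$ by Lemmas 2.1 and 2.6.

Thus $\operatorname{def}(Y)\ge1-\beta-\varepsilon$ for every $\varepsilon\in(0,1)$. The second inequality follows because both the bias and the defect are at most $\operatorname{err}(Y)$.

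**Step 2.** Prove sharpness.

Put $p=P_Sx_0$ and $r=\lim_n\|x_n-W\|$. Lemmas 2.2 and 2.3 give $z_n\to p$ and

$$r^2+\|W-p\|^2\le d(x_0,S)^2\le1.$$

Since $x_n-W\rightharpoonup0$, we have

$$\lim_n\|y_n^\beta-W\|^2=(1-\beta)^2r^2+\beta^2\|W-p\|^2, \tag{3.5}$$

$$\lim_n\big\|y_n^\beta-\big((1-\beta)W+\beta p\big)\big\|=(1-\beta)r. \tag{3.6}$$

On $\mathcal F_0$ we have $r=0$, so (3.5) gives $\operatorname{bias}(Y^\beta)\le\beta$. By (3.6), $\operatorname{def}(Y^\beta)\le1-\beta$. For $\beta=1/2$, the right-hand side of (3.5) is at most $1/4$. By (3.4), all three estimates are equalities. $\square$

Thus a method that always converges strongly must miss $W$ by almost 1 on some finite-dimensional problem. This includes (1.3) with any black-box rule for choosing $h_n$ and $\alpha_n$ that guarantees strong convergence. The constant anchor $x_0$ is already optimal. Note that (3.5) and (3.6) hold for every problem (1.1), whereas the lower bounds need only smooth problems with known optimal value.

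**Corollary 3.3** *Let a method output convex combinations $y_n$ of finitely many iterates of (1.2). Suppose that the rule is regular: for every $F\in\mathcal F_0$ and every $m$, the weight given to $x_m$ tends to zero almost surely. Then, for every $\varepsilon\in(0,1)$, there is $F\in\mathcal F$ with a unique minimizer on which $\{y_n\}$ fails to converge strongly with probability at least $1-\varepsilon$.*

*Proof* On $\mathcal F_0$ we have $x_n\to W$, and regularity gives $y_n\to W$. Apply Theorem 3.1 with $\beta=\sigma=0$. $\square$

**Corollary 3.4** *Let a method start at $x_0$. Suppose that, for every $F\in\mathcal F_0$, almost surely $F(x_n)\to0$ and one of the following holds:*

(a) *$\{x_n\}$ is Fejér monotone;*

(b) *with $x_{-1}=x_0$, there are $\mu_n,\lambda_n\ge0$ and $w_n\in H$ such that*

$$x_{n+1}=x_n+\mu_n(x_n-x_{n-1})-\lambda_n\nabla F(w_n).$$

*Then, for every $\varepsilon\in(0,1)$, there is $F\in\mathcal F$ with a unique minimizer on which $\{x_n\}$ has asymptotic radius at least $1-\varepsilon$ with probability at least $1-\varepsilon$.*

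*Proof* Condition (i) of Theorem 3.1 holds with $\sigma_n=0$. In case (a), this is Lemma 2.6(i). In case (b), it follows from Lemma 2.6(ii) by induction. Take $y_n=x_n$ and $\beta=0$. $\square$

**Remark 3.5** Case (b) includes gradient descent with adaptive steps, the heavy ball method and Nesterov's method with or without restarts. Taking $w_n=x_{n+1}$ gives inertial proximal algorithms.

Prescribed summable errors do not remove the obstruction. Suppose that a minimizing method is defined for all values of $d(x_0,S)$ and satisfies $\|x_{n+1}-p\|\le\|x_n-p\|+\sigma_n$ for $p\in S$, where $\{\sigma_n\}$ is summable and independent of the problem. Running it on $R^2F(x_0+(\cdot-x_0)/R)$ and rescaling gives a method on $\mathcal F$ with errors $\sigma_n/R$. For $R>\sum_n\sigma_n$, Theorem 3.1 shows that strong convergence fails.

The next two theorems show what varying mappings $h_n$ can achieve. They hold for every problem (1.1) in any real Hilbert space. According to the first, a schedule that recovers $W$ always exists. By Theorem 3.2, no method can find such a schedule for all problems.

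**Theorem 3.6** *Assume (2.1), and let $\{x_m\}$ be given by (1.2). There are integers $N_m^*$, depending on the problem and the parameters, with the following property. Suppose that $0=N_0<N_1<\cdots$ and*

$$N_m\ge N_m^*,\qquad \prod_{N_m\le n<N_{m+1}}(1-\alpha_n)\le\tfrac12\qquad(m\ge1).$$

*Then (1.3), with $h_n\equiv x_m$ for $N_m\le n<N_{m+1}$, converges strongly to $W$.*

*Proof* Let $\{z_n^m\}_n$ be generated by (1.3) from $x_0$ with the constant anchor $x_m$, and put $p_m=P_Sx_m$. By Lemma 2.2, there is $N_m^*$ such that $\|z_n^m-p_m\|\le2^{-m}$ for $n\ge N_m^*$.

For $N_m\le n<N_{m+1}$, nonexpansiveness gives

$$\|z_{n+1}-z_{n+1}^m\|\le(1-\alpha_n)\|z_n-z_n^m\|.$$

Hence $\Delta_m=\|z_{N_m}-z_{N_m}^m\|$ satisfies, for $m\ge1$,

$$\Delta_{m+1}\le\tfrac12\Delta_m+2^{1-m}+\|p_{m+1}-p_m\|.$$

By Lemma 2.3, $p_m\to W$, so $\Delta_m\to0$. Finally, $\|z_n-p_m\|\le\Delta_m+2^{-m}$ for $N_m\le n<N_{m+1}$. $\square$

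The second theorem shows that Corollary 3.4(a) becomes false as soon as a fixed tolerance is allowed. The weights and the estimate of successive differences follow Sabach and Shtern [17].

Fix $\lambda\in(0,2/L)$ and $\delta>0$. An *epoch* with anchor $a$ computes

$$w_0=a,\qquad w_j=\frac{2}{j+2}\,a+\frac{j}{j+2}\,V_\lambda w_{j-1}\quad(j\ge1). \tag{3.7}$$

It ends at the first $J$ with $\|w_J-a\|>\delta$, and $w_J$ becomes the next anchor. The first anchor is $x_0$. Let $\{z_n\}$ list the points in order, counting each anchor once. This is an instance of (1.3).

**Theorem 3.7** *The anchor changes at most $30\,d(x_0,S)^2/\delta^2$ times. The sequence $\{z_n\}$ converges strongly to a point of $S$, and*

$$\|z_m-p\|\le\|z_n-p\|+\delta\qquad\text{for all }m\ge n\text{ and }p\in S. \tag{3.8}$$

*Proof* Fix $p\in S$ and an epoch. Put $r_j=\|w_j-a\|$ and $\Delta_j=\|a-p\|^2-\|w_j-p\|^2$. Note that

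$$\|V_\lambda w_{j-1}-a\|=\frac{j+2}{j}\,r_j.$$

Expanding the squared norm of the convex combination (3.7) gives $\Delta_j\ge\frac{j}{j+2}\Delta_{j-1}+\frac2jr_j^2$. Multiplying by $(j+1)(j+2)$ and summing, we obtain

$$\Delta_j\ge\frac{2}{(j+1)(j+2)}\sum_{i=1}^j(i+2)r_i^2\ge0. \tag{3.9}$$

Suppose that the epoch ends at $J$. Then $M=r_J$ is the largest of $r_0,\dots,r_J$. Put $d_j=\|w_j-w_{j-1}\|$. Subtracting consecutive instances of (3.7) gives

$$d_{j+1}\le\frac{j+1}{j+3}\,d_j+\frac{2M}{j(j+3)}\qquad(1\le j<J).$$

Since $d_1\le M$ and $(6+2/j)(j+2)\le6(j+3)$, induction yields $d_j\le6M/(j+1)$. Therefore

$$M-r_j\le\frac{6M(J-j)}{j+2}.$$

At least $(J+2)/13$ indices $j\in\{1,\dots,J\}$ satisfy $J-j\le(J+2)/13$. For these, $j+2\ge12(J+2)/13$ and $r_j\ge M/2$. By (3.9),

$$\Delta_J\ge\frac{6}{169}M^2\ge\frac{\delta^2}{30}.$$

Taking $p=P_Sx_0$ bounds the number of completed epochs. The last epoch is infinite, and Lemma 2.2 gives strong convergence.

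Finally, $z_n$ is within $\delta$ of its current anchor $a$. By (3.9), all later points satisfy $\|z_m-p\|\le\|a-p\|$. This proves (3.8). $\square$

## 4 An explicit example

In Theorem 3.1, the function depends on the method, and the method sees it only through queries. In this section, we construct one function that defeats all computable methods, even those given its complete description.

**Example 1** In Lemma 2.7, take $\gamma=1/4$ and $m_j=5\cdot2^j$. Put $\delta_k=2^{-k-5}$, and let $K\in\{0,1,\dots,\infty\}$. Choose weights that are integer powers of 2 and satisfy

$$\eta_{-1}=\eta_0=\tfrac14,\qquad \eta_{k+1}\le\delta_k^3\eta_k\quad(0\le k<K).$$

With $s_-=\max\{-s,0\}$, define

$$\varphi(x)=\frac12\sum_{k=-1}^{K}\eta_k\big(\langle x,t_k\rangle_-\big)^2. \tag{4.1}$$

This is a least squares penalty for linear inequalities, each involving at most two variables. Since $\sum_k\eta_k\le1$, its gradient is 1-Lipschitz.

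**Lemma 4.1** *Let $W$ be the weak limit of $x_{n+1}=x_n-\nabla\varphi(x_n)$, where $x_0=e_1$. Then $\|W\|\ge1/2$ if $K<\infty$, and $W=0$ if $K=\infty$.*

*Proof* If $K=\infty$, then $W\in\mathbb Re_0$ by Lemma 2.7(iii). All iterates are orthogonal to $e_0$, so $W=0$.

Let $K<\infty$. Since $0$ is a minimizer, we have $\|x_n\|\le1$ and $\varphi(x_n)\le1/(2n)$; the latter is the standard estimate [18, Theorem 3.1]. For $0\le k\le K$, put $n_k=\delta_k^{-2}\eta_k^{-1}$. These integers increase, and

$$\langle x_{n_k},t_k\rangle\ge-\delta_k.$$

The step is $x_{n+1}-x_n=\sum_i\eta_i\langle x_n,t_i\rangle_-\,t_i$. By Lemma 2.7(ii),

$$\langle x_{n+1}-x_n,u_k\rangle\ge-\sum_{k<i\le K}\eta_i\ge-2\delta_k^3\eta_k=-\frac{2\delta_k}{n_k}. \tag{4.2}$$

Hence $b_k=\langle x_{n_k},u_k\rangle$ satisfies

$$b_0\ge1-2\delta_0,\qquad b_{k+1}\ge b_k\cos\theta_k-\delta_k-2\delta_{k+1}.$$

It follows that $b_K\ge\frac34-3\sum_{k\ge0}\delta_k=\frac9{16}$. For $k=K$, the sum in (4.2) is empty, so $\langle x_n,u_K\rangle$ is nondecreasing. Therefore $\|W\|\ge\langle W,u_K\rangle\ge9/16$. $\square$

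A sequence $\{y_n\}$ in $\ell^2$ is *computable* if a Turing machine, given $n$ and $l$, returns a finitely supported rational vector within $2^{-l}$ of $y_n$. Computable points are defined in the same way. We call a function with a 1-Lipschitz gradient *computable* if its value and gradient at every finitely supported rational vector can be computed to any requested accuracy, the gradient in norm.

Let $A_0,A_1,\dots$ be the standard list of computably enumerable sets. The set

$$\operatorname{Fin}=\{i:A_i\text{ is finite}\}$$

is $\Sigma_2^0$-complete. By Shoenfield's limit lemma, its indicator function is therefore not of the form $i\mapsto\lim_n\chi(i,n)$ with $\chi$ computable and $\{0,1\}$-valued (see [19, Chapters III and IV]).

**Theorem 4.2** *There are a computable convex function $f:\ell^2\to\mathbb R$, with a 1-Lipschitz gradient and a minimizer, and a computable point $x_0$ with the following property. The weak limit $W$ of $x_{n+1}=x_n-\nabla f(x_n)$ is not the strong limit of any computable sequence.*

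*Proof* Enumerate the sets $A_i$, uniformly in $i$, so that each receives at most one new element per stage. For fixed $i$, let $1\le s_1<s_2<\cdots$ be the stages at which elements of $A_i$ appear. Let $\varphi_i$ be the function (4.1) with

$$K=|A_i|,\qquad \eta_{k+1}=2^{-s_{k+1}}\delta_k^3\eta_k.$$

The terms not yet found at stage $s$ have total weight at most $2^{-s}$. Hence $\varphi_i$ is computable, uniformly in $i$.

Identify $\ell^2$ computably with the orthogonal sum of countably many copies of itself, and write $x=(x^{(i)})_{i\ge0}$. Put

$$f(x)=\sum_{i\ge0}\varphi_i(x^{(i)}),\qquad x_0^{(i)}=2^{-i-1}e_1.$$

Then $f$ is convex, $0\le f(x)\le\frac12\|x\|^2$, and $\nabla f(x)=(\nabla\varphi_i(x^{(i)}))_i$ is 1-Lipschitz. Both $f$ and $x_0$ are computable.

The iteration acts separately on each block, and each $\nabla\varphi_i$ is positively homogeneous. By Lemma 4.1,

$$2^{i+1}\|W^{(i)}\|\ge\tfrac12\quad\text{if }i\in\operatorname{Fin},\qquad W^{(i)}=0\quad\text{otherwise}.$$

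Suppose that a computable sequence $\{y_n\}$ converges strongly to $W$. Compute a rational number within $1/8$ of $2^{i+1}\|y_n^{(i)}\|$. Let $\chi(i,n)=1$ if this number exceeds $1/4$, and let $\chi(i,n)=0$ otherwise. Then $\lim_n\chi(i,n)$ is the indicator function of $\operatorname{Fin}$, a contradiction. $\square$

For this problem, take $\lambda_n=1$ and $\alpha_n=1/(n+2)$. The viscosity iterates $z_n^m$ with anchor $x_m$ are computable, uniformly in $m$ and $n$. By Lemmas 2.2 and 2.3,

$$P_Sx_0=\lim_{n\to\infty}z_n^0,\qquad W=\lim_{m\to\infty}\lim_{n\to\infty}z_n^m$$

in norm. So one norm limit of computable points yields the viscosity solution, while exactly two are needed for the solution selected by gradient descent.

## References

1. Duan, P, Song, M: General viscosity iterative approximation for solving unconstrained convex optimization problems. J. Inequal. Appl. **2015**, 334 (2015)
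2. Combettes, PL, Wajs, VR: Signal recovery by proximal forward-backward splitting. Multiscale Model. Simul. **4**, 1168-1200 (2005)
3. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
4. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
5. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
6. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
7. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
8. Bauschke, HH, Tung, TT: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
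9. FISTA converges only weakly. Preprint, arXiv:2612.10287 (2026)
10. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
11. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
12. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
13. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Steinhaus, H: Some remarks on the generalization of the notion of limit (in Polish). Prace Mat.-Fiz. **22**, 121-134 (1911)
15. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015)
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
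17. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
18. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183-202 (2009)
19. Soare, RI: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
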